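# Differentially Private Training under Fully Homomorphic Encryption: Logarithmic Depth, a Lower Bound, and Non-Convex Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2026) proved that a clipping-free polynomial form of gradient descent is differentially private (DP) for smooth convex linear models, and can therefore be run under fully homomorphic encryption (FHE). On $N$ records, their analysis needs multiplicative depth of order $N$ to reach the usual private error rate. We reach that rate, for the same losses, with polynomial-size circuits whose total depth is logarithmic in $N$. For logistic regression the depth depends on the dimension only through the range of the predictions. We also show that depth $\frac12\log_2N-O(1)$ is necessary, even without privacy. Finally, we remove convexity from the privacy guarantee and prove convergence for smooth neural networks, at a depth per iteration that does not grow with the required accuracy.

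## 1 Introduction

A client who outsources training on sensitive data must hide the data from the server and from the later users of the model. FHE handles the first problem and DP the second. In the protocol of Zhou et al. (2026), the client encrypts its records together with some noise, the server evaluates an arithmetic circuit, and the client decrypts a model that is safe to publish. The main cost is the multiplicative depth of the circuit.

**Privacy under polynomial approximation.** A circuit can only evaluate polynomials, and these follow the true gradient only on a bounded region. Theorem 5.1 of Zhou et al. uses a logarithmic barrier to keep the iterates in such a region. It proves DP for smooth convex losses of a linear prediction, given polynomials of sufficiently high degree and several coupled parameter constraints. Neural networks are left open.

**Total depth.** A barrier of weight $\lambda$ can increase the risk by order $\lambda$. Without further curvature, the convergence bound of Zhou et al. contracts by a factor $1-O(\lambda)$ per step. It therefore takes order $N$ steps to certify the private error rate of order $1/N$, and every step adds depth. We determine how the depth must grow with $N$.

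### 1.1 Related Work

**Encrypted optimization.** Kim et al. (2018) train logistic models with polynomial gradients, and Bonte and Vercauteren (2018) use a fixed Hessian. Schlor et al. (2025) give a polynomial solver for quadratically constrained quadratic programs. These works do not address DP.

**Private optimization in plaintext.** Bassily et al. (2014) determine the error rate for Lipschitz convex losses up to logarithmic factors. Ganesh et al. (2023) obtain fast second-order convergence under strong convexity, measured in oracle calls. Our privacy argument combines three known tools:

- localization (Feldman et al., 2020);
- objective perturbation (Chaudhuri et al., 2011; Kifer et al., 2012; Redberg et al., 2023);
- extra noise that masks solver error (Iyengar et al., 2019).

**Fast solvers.** We use path following (Nesterov and Nemirovskii, 1994) and iterative matrix inversion (Schulz, 1933). Marteau-Ferey et al. (2019) already show that logarithmically many Newton steps suffice for logistic-type losses with bounded solutions. Those steps use exact gradients and linear solves, whose depth grows with the accuracy. Our second solver combines shallow ellipsoid cuts (Grötschel et al., 1988) with CORDIC rotations (Volder, 1959). Evaluating the fine levels of a telescoping sum at old iterates appears in the delayed multilevel Monte Carlo method of Ishikawa (2023). We apply that idea to polynomial degree.

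### 1.2 Our Contributions

**Logarithmic depth for all smooth convex losses:** For every loss covered by Zhou et al., we give a polynomial-size DP circuit that attains the plaintext error rate. Its depth is logarithmic in $N$ and polynomial in the dimension (Theorem 5.1(a)).

**A dimension-free bound:** For logistic regression with predictions in $[-\rho,\rho]$, $\rho\ge2$, the depth is $O(\rho\log\rho\cdot\log(\rho N))$ (Theorem 5.1(b)).

**A lower bound:** Logarithmic dependence on $N$ is necessary for circuits of any size (Theorem 5.4).

**Neural networks:** We prove clipping-free privacy and convergence without convexity. For a fixed network, $T$ steps cost depth $O(T+\log N)$ and leave no approximation floor (Theorem 6.1).

## 2 Notation and Background

Norms are Euclidean or operator norms, and $\log$ is natural. A database $D$ has $N$ records $(x,y)$ with $x\in\mathbb R^m$, $\|x\|\le X$ and $y\in\{0,1\}$. Zhou et al. have $X=\sqrt m$. Fix a radius $R$, let $\rho=RX$, and define
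$$f(w)=\frac1N\sum_{(x,y)\in D}\phi_y(\langle w,x\rangle),\qquad \mathrm{Exc}(w)=f(w)-\min_{\|u\|\le R}f(u).$$

### 2.1 Properties of the Loss

**Assumption 2.1 (Smooth convex loss).** On $[-2\rho,2\rho]$, each $\phi_y$ is convex, $|\phi_y'|\le L$, and $\phi_y'$ is $\beta$-Lipschitz. Put $\kappa=2+\beta\rho/L$.

**Assumption 2.2 (Stable curvature; cf. Bach, 2010).** In addition, $\phi_y$ is $C^2$ and $\phi_y''(z')\le e^{M|z-z'|}\phi_y''(z)$ on that interval. Put $K=3+M\rho$.

The logistic loss has $L=M=1$.

We normalize by $a=x/X$, $\ell_y(z)=\phi_y(\rho z)/(L\rho)$ and $\bar f(v)=f(Rv)/(L\rho)$. On $[-2,2]$, the derivative $\ell_y'$ is bounded by $1$ and is $\kappa$-Lipschitz. Under Assumption 2.2, integrating $\ell_y''$ over a unit interval with endpoint $z$ gives $\ell_y''(z)(1-e^{-K})/K\le2$. Thus $\ell_y''\le3K$, and in that case we take $\kappa\le4K$.

### 2.2 Differential Privacy

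A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all events $E$ and all $D,D'$ differing in one record. Throughout,
$$0<\delta<1,\qquad 0<\epsilon\le\min\{N,\log(3/\delta)\},\qquad c=\sqrt{2\log(16/\delta)}.$$
In particular $\epsilon\le c^2/2$. A standard Gaussian $g\in\mathbb R^m$ satisfies $\Pr[\|g\|>\sqrt m+z]\le e^{-z^2/2}$ for $z\ge0$.

**Fact 2.3 (Bun and Steinke, 2016).** Adaptively compose Gaussian mechanisms whose ratios of sensitivity to standard deviation are at most $\mu_i$, and let $\mu^2=\sum\mu_i^2$. The result is $(\mu c+\mu^2/2,\delta/16)$-DP. If $\mu\le\epsilon/(4c)$, it is therefore $(\epsilon/3,\delta/16)$-DP.

**Fact 2.4.** Suppose that on every database $\mathcal M$ agrees with an $(\epsilon,\delta/2)$-DP mechanism except with probability $\delta^2/8$. Then $\mathcal M$ is $(\epsilon,\delta)$-DP, because $(1+e^\epsilon)\delta^2/8\le\delta/2$.

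### 2.3 Circuits and Polynomial Approximation

As in the analysis of Zhou et al., arithmetic is exact. A circuit receives the real coordinates of the records, and random numbers sampled independently of the data. Its gates are binary products and affine combinations with public coefficients. *Depth* is the largest number of products on a path, and *size* is the number of wires. Charging for public multiplications would change the depth by a constant factor.

A polynomial of degree $k$ has a circuit of size $O(k)$ and depth $O(\log k)$. A label-dependent polynomial is evaluated as $yp_1+(1-y)p_0$.

We use two classical results (DeVore and Lorentz, 1993). *Jackson's theorem* says that an $H$-Lipschitz function on an interval of length $l$ is within $\zeta$ of a polynomial of degree $O(1+Hl/\zeta)$. *Bernstein's inequality* says that a polynomial $p$ of degree $k$ has $|p'(z)|\le k\max_{[-1,1]}|p|/\sqrt{1-z^2}$ for $|z|<1$.

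## 3 Delayed Polynomial Gradients

An accurate polynomial is deep, but an iteration need not wait for it. Let $G_0,\dots,G_n$ be increasingly accurate approximations of a gradient $\nabla h$. For iterates $v_k$, with $v_k=v_0$ when $k<0$, define
$$\widehat G_k=G_n(v_{k-n})+\sum_{d=0}^{n-1}\big[G_d(v_{k-d})-G_d(v_{k-d-1})\big].\tag{1}$$
Older steps are measured with better polynomials. With $E_d=G_d-\nabla h$, telescoping gives
$$\widehat G_k-\nabla h(v_k)=E_n(v_{k-n})+\sum_{d=0}^{n-1}\big[E_d(v_{k-d})-E_d(v_{k-d-1})\big].\tag{2}$$

**Lemma 3.1.** Suppose that $G_d$ has depth at most $C(d+1)$. Suppose that an iteration starts from a public state and computes state $k+1$, which includes $v_{k+1}$, from state $k$ and $\widehat G_k$ in depth $C$. Then state $k$ has depth at most $C(n+2k)$.

*Proof.* Induct on $k$. Terms of (1) evaluated at $v_0$ have depth at most $C(n+1)$. Any other term of level $d$ has depth at most $C(n+2(k-d))+C(d+1)$. Both bounds are at most $C(n+2k+1)$, and the update adds $C$. ∎

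## 4 No-DP Barrier Minimization in Logarithmic Depth

Let $s(v)=1-\|v\|^2$ and $B(v)=-\log s(v)$. A *subproblem* $(o,r,b,t)$ consists of encrypted vectors $o,b$ and public numbers $r\in(0,1]$, $t>0$, with $\|o\|+r\le2$ and $\|b\|\le1$. It defines
$$h(v)=\frac{\bar f(o+rv)}r+\langle b,v\rangle,\qquad F_t=th+B,\qquad v^*=\arg\min_{\|v\|<1}F_t(v).$$
On the unit ball, $\|\nabla h\|\le2$. We seek $v^*$ to within a distance $\tau\in(0,1)$.

**Theorem 4.1.** Under Assumption 2.2, let $K'=3+rM\rho$. Algorithm 1 outputs a point within $\tau$ of $v^*$. It has size $\mathrm{poly}(N,m,K,2+t,1/\tau)$ and depth
$$O\Big(K'\log K\cdot\log\frac{K(2+t)}\tau\Big).$$

> **Algorithm 1: Path following without division.**
>
> **Input:** the polynomial maps $G_d$ and the schedule $t_0,\dots,t_T$ of Appendix A.
>
> Initialize $v_0=0$, $u_0=1$, $Y_0=I/2$. For $k=0,\dots,T-1$:
>
> 1. $v_{k+1}=v_k-Y_k(t_k\widehat G_k+2u_kv_k)$.
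> 2. $u_{k+1}=u_k\,(2-s(v_{k+1})u_k)$.
> 3. $\widehat H=t_{k+1}\,\partial G_0(v_{k+1})+2u_{k+1}I+4u_{k+1}^2v_{k+1}v_{k+1}^\top$.
> 4. $Y_{k+1}=2Y_k-Y_k\widehat HY_k$.
>
> **Output:** $v_T$.

Here $\partial$ denotes the Jacobian. The scalar $u_k$ tracks $1/s(v_k)$, so the barrier needs no approximating polynomial. The matrix $Y_k$ tracks the inverse Hessian. The proof is in Appendix A.

Losses with flat pieces, such as the Huber loss, violate Assumption 2.2. For them we use a different solver.

**Theorem 4.2.** Under Assumption 2.1, for every $\delta'\in(0,1)$ there is a randomized circuit that, on each subproblem, outputs a point within $\tau$ of $v^*$ with probability at least $1-\delta'$. It has size $\mathrm{poly}(N,m,\kappa,2+t,1/\tau,1/\delta')$ and depth
$$O\Big(m^3\log(2m)\log\frac{\kappa(2+t)}\tau+\log\frac1{\delta'}\Big).$$

The proof, in Appendix B, writes the ellipsoid method as a sequence of binary choices between public linear maps. One comparison costs logarithmic depth. Because the maps are public, a block of logarithmically many choices can be resolved at the same cost.

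## 5 DP Training in Logarithmic Depth

Algorithm 2 shrinks the search ball until the rescaled loss has curvature at most $1$, and then perturbs the objective. Its parameters are all independent of the data:
$$\Lambda=\sqrt m+2c,\qquad\lambda=\frac{128c\Lambda}{\epsilon N},\qquad\sigma=\frac{8c}{\epsilon N},\qquad J=\lceil\log_8\kappa\rceil,$$
$$r_i=8^{-i},\qquad t_i=\frac{4^{-i}}\lambda,\qquad\tau=\frac{4^{-J}}{2N^2},\qquad\delta'=\frac{\delta^2}{16(J+1)}.$$

> **Algorithm 2: Private training.** If $\lambda>1$, output $0$. Otherwise:
>
> **Client:** Sample independent standard Gaussians $g_0,\dots,g_{J+1}$. Replace $g_i$ by $0$ if its norm exceeds $2^i\Lambda$ (for $i<J$) or $\Lambda$ (for $i\ge J$). Encrypt these vectors, the data, and the randomness for the solver.
>
> **Server:** Set $o_0=0$.
>
> 1. For $i=0,\dots,J-1$, solve $(o_i,r_i,0,t_i)$ to accuracy $\tau$, obtaining $\hat v_i$. Set $o_{i+1}=o_i+r_i\big(\hat v_i+g_i/(8\cdot2^i\Lambda)\big)$.
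> 2. Solve $(o_J,r_J,\sigma g_J,t_J)$ to accuracy $\tau$, obtaining $\hat v_J$.
>
> **Output:** $w=R\big(o_J+r_J(\hat v_J+\sigma g_{J+1})\big)$.

**Theorem 5.1 (Privacy, risk and depth).** Let
$$\alpha=L\rho\,\frac{c(\sqrt m+2c)}{\epsilon N}.$$

**(a)** Under Assumption 2.1, Algorithm 2 with the solver of Theorem 4.2 is $(\epsilon,\delta)$-DP. With probability at least $1-\delta$, its output satisfies $\|w\|\le2R$ and $\mathrm{Exc}(w)=O(\alpha)$. The circuit has size $\mathrm{poly}(N,m,\kappa,1/\delta)$ and total depth
$$O\big(m^3\log(2m)\,\log\kappa\cdot\log(\kappa N/\delta)\big).$$

**(b)** Under Assumption 2.2, Algorithm 2 with the solver of Theorem 4.1 is $(\epsilon,\delta)$-DP. Its output always satisfies $\|w\|\le2R$ and $\mathrm{Exc}(w)=O(\alpha)$. The circuit has size $\mathrm{poly}(N,m,K)$ and total depth
$$O\big(K\log K\cdot\log(KN)\big).$$

All hidden constants are absolute. The proof is in Appendix C.

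**Remark 5.2 (Error rate).** For $m\ge c^2$, $\alpha$ has order $L\rho\sqrt{m\log(16/\delta)}/(\epsilon N)$. This is the usual rate of plaintext DP gradient descent on a ball. Our output may lie in the ball of twice the radius.

**Remark 5.3 (High dimension).** Part (b) also gives a bound under Assumption 2.1 alone. Extend $\phi_y$ linearly outside $[-2\rho,2\rho]$ and replace it by $\mathbb E\,\phi_y(z+\zeta Z)$, where $Z$ is standard logistic. The loss changes by at most $2\beta\zeta^2$. The log-density of $\zeta Z$ is $1/\zeta$-Lipschitz, so Assumption 2.2 holds with $M=1/\zeta$. Taking $\zeta=\sqrt{\alpha/\beta}$ gives risk $O(\alpha)$ at depth $O(1+\sqrt{\kappa\epsilon N})$, up to logarithmic factors, for every $m$.

The next theorem does not assume privacy or a bound on size.

**Theorem 5.4 (Depth lower bound).** Take the logistic loss, $\rho\ge1$ and $N^{-2}\le\alpha'\le1/400$. Any randomized circuit with $\mathbb E\,\mathrm{Exc}(w)\le\alpha'$ on every database has depth at least $\log_2(\rho/\sqrt{\alpha'})-8$.

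The proof is in Appendix D. For fixed $m,\rho,\epsilon,\delta$, the depth needed for private logistic regression with risk $O(\alpha)$ is therefore $\Theta(\log N)$.

## 6 DP Training of Neural Networks without Clipping

In this section $f$ is the average of the losses $f_{x,y}(w)=\phi_y(\mathsf{Net}_w(x))$. Here $\mathsf{Net}$ is a fixed feedforward network with $m$ weights. Its activations and the $\phi_y$ are $C^3$, and no convexity is assumed.

Let $L_0$ bound $\|\nabla f_{x,y}\|$ on the ball of radius $2R$, over all possible records. For $T$ steps, choose
$$\sigma=\frac{16cL_0\sqrt T}{\epsilon N},\qquad S_0=\sigma\big(\sqrt m+2c+\sqrt{2\log T}\big),\qquad A\ge2L_0+S_0.$$
Define
$$P(w)=\frac{AR}8\Big(\frac{\|w\|^2}{R^2}-1\Big)_+^4,\qquad F=f+P.$$
Let $\beta_0$ bound the Hessians of all $f_{x,y}+P$ on the same ball, and put $\eta=\min\{R/(27A),1/(2\beta_0)\}$.

> **Algorithm 3: Gradient descent with delayed polynomials.**
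>
> **Client:** Sample independent $\chi_k\sim\mathcal N(0,\sigma^2I)$, replacing those of norm above $S_0$ by $0$.
>
> **Server:** Set $w_0=0$ and $w_{k+1}=w_k-\eta(\widehat G_k+\chi_k)$. The estimator is (1), with $n=\lceil\log_2N\rceil$ and the approximations of $\nabla F$ from Appendix E.
>
> **Output:** $w_0,\dots,w_T$.

**Theorem 6.1.** Algorithm 3 is $(\epsilon,\delta)$-DP, every iterate has norm at most $2R$, and
$$\frac1T\sum_{k<T}\mathbb E\|\nabla F(w_k)\|^2\le\frac{4L_0R}{\eta T}+3(m+1)\sigma^2.$$
The size is polynomial in $N$ and $T$, and the depth is $O(T+\log N)$. The hidden constants depend only on the network, the losses, and $X,R,L_0,\beta_0,A$.

The proof is in Appendix E.

**Remark 6.2 (Rate).** Take $T=\lceil\epsilon N/(c\sqrt m)\rceil$. For fixed $\epsilon,\delta$ and large $N$ we may use $A=3L_0$, and the bound becomes $O\big((L_0R/\eta+L_0^2)\,c\sqrt m/(\epsilon N)\big)$. For $\|w\|\le R$ we have $\nabla F=\nabla f$. For larger $w$, a zero of $\nabla F$ is a KKT point of $f$ on the ball of radius $\|w\|$.

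**Remark 6.3 (Privacy alone).** The privacy proof uses only the uniform error of the polynomials and $\eta\le R/(27A)$. It also works with $n=0$. By the Weierstrass theorem, it therefore covers all $C^1$ activations and losses.

## 7 Discussion and Limitations

For the convex losses of Zhou et al., private encrypted training needs only logarithmic depth in the number of records. Our lower bound matches this dependence on $N$, but not the factors in $m$ or $K$. It concerns real-valued inputs and does not cover bitwise encodings. For networks, we prove stationarity of a penalized objective, and the depth remains linear in the number of steps.

The results are asymptotic. We have not optimized constants, modeled the rounding errors of approximate FHE, or run experiments. The circuits of Theorem 4.2 in particular trade a large polynomial size for low depth.

## Impact Statement

This work is theoretical. Shallower circuits may lower the cost of private outsourced training. A deployment would also need an analysis of finite precision and of noise sampling.

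## A Proof of Theorem 4.1

We first approximate the curvature with small *relative* error. This makes the delay error in (2) small in the Newton norm, however large $t$ is. An induction then shows that each step of Algorithm 1 restores all the tracked quantities.

### A.1 Polynomials and schedule

**Claim A.1.** For $0<\zeta<1$ there is a polynomial $p$ of degree $\mathrm{poly}(K/\zeta)$ with $|p'-\ell_y''|\le\zeta\ell_y''$ and $|p-\ell_y'|\le2\zeta$ on $[-2,2]$.

*Proof.* If $\ell_y''$ has a zero, it vanishes identically and $p$ is a constant. Otherwise $\log(\ell_y''/\ell_y''(0))$ is $K$-Lipschitz and bounded by $2K$. Let $q$ approximate it within $\zeta/4$, by Jackson's theorem.

The Taylor polynomial $E$ of $\exp$ of degree $O(K+\log(1/\zeta))$ has relative error at most $\zeta/4$ on $[-2K-1,2K+1]$. Set $p'=\ell_y''(0)\,E\circ q$ and $p(0)=\ell_y'(0)$. The relative error of $p'$ is at most $e^{\zeta/2}-1\le\zeta$. Integrating gives the second bound. ∎

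Let $\gamma=1/100$. Take $p_{y,d}$ from the claim with $\zeta=\gamma4^{-d}$, and set
$$G_d(v)=b+\frac1N\sum_{(a,y)}p_{y,d}(\langle a,o+rv\rangle)\,a.$$
On the unit ball,
$$\|E_d\|\le2\gamma4^{-d},\qquad\pm\,\partial E_d\preceq\gamma4^{-d}\,\nabla^2h.\tag{3}$$

Put $\theta_0=\gamma/K'\le1/300$ and $t_0=\min\{t,\theta_0/2\}$. While $t_k<t$, set $t_{k+1}=\min\{t,(1+\theta_0/4)t_k\}$ and $\theta_{k+1}=\theta_k$. Afterwards set $t_{k+1}=t$ and $\theta_{k+1}=\theta_k/2$. Stop at the first $T$ with $t_T=t$ and $\theta_T\le\tau/3$. Choose the least $n\ge0$ with $2t4^{-n}\le\theta_T$.

Then $n+T=O(K'\log(K(2+t)/\tau))$, and $4^n$ is polynomial in $K$, $2+t$ and $1/\tau$. Lemma 3.1 applies with $C=O(\log K)$. This gives the stated size and depth.

### A.2 The induction

Write $\|z\|_H^2=z^\top Hz$. Write $U\approx_\zeta V$ for $e^{-\zeta}V\preceq U\preceq e^\zeta V$. We have
$$\nabla B=2v/s,\qquad\nabla^2B=2I/s+\nabla B\,\nabla B^\top.$$
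Hence $H=\nabla^2F_{t'}(v)$ satisfies $H\succeq2I$ and $\|\nabla B(v)\|_{H^{-1}}\le1$ for every $t'>0$.

The barrier $B$ is self-concordant. A step of length $\nu<1$ in the norm of $\nabla^2B$ therefore stays in the open ball, and changes $\nabla^2B$ by a factor between $(1-\nu)^2$ and $(1-\nu)^{-2}$ (Nesterov and Nemirovskii, 1994, Theorem 2.1.1). Assumption 2.2 gives $\nabla^2h(v+\Delta)\approx_{K'\|\Delta\|}\nabla^2h(v)$. Since $K'\ge3$, for $\nu=\|\Delta\|_H\le1/10$ we obtain
$$\nabla^2F_{t'}(v+\Delta)\approx_{K'\nu}H,\qquad\Big|\frac{s(v+\Delta)}{s(v)}-1\Big|\le\nu+\frac{\nu^2}2.\tag{4}$$
The second bound follows by expanding $s$.

Let $H_k=\nabla^2F_{t_k}(v_k)$, $g_k=\nabla F_{t_k}(v_k)$ and $\Delta_k=v_{k+1}-v_k$. We prove the following for every $k$:

- **(I1)** $\|v_k\|<1$ and $\|g_k\|_{H_k^{-1}}\le\theta_k$.
- **(I2)** $|u_ks(v_k)-1|\le4\gamma\theta_k$.
- **(I3)** $Y_k\approx_{2\gamma}H_k^{-1}$.
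- **(I4)** For $i<k$, $\|\Delta_i\|_{H_i}\le2\theta_i$ and $H_{i+1}\approx_{3\gamma}H_i$.

**Base case.** We have $\|g_0\|\le2t_0\le\theta_0$. Since $\nabla^2h\preceq3K'I$, we also have $2I\preceq H_0\preceq(2+1.5\gamma)I$. All four statements follow.

**Inductive case.** Write $\|\cdot\|_*$ for $\|\cdot\|_{H_k^{-1}}$.

*Gradient error.* Consider term $d$ of the sum in (2), and let $i=k-d-1$. The term is zero if $i<0$. Otherwise it equals $Z\Delta_i$, where the symmetric matrix $Z$ is the average of $\partial E_d$ over the segment $[v_i,v_{i+1}]$. By (I4), this segment lies within $2\theta_0(d+1)$ of $v_k$. Thus (3) and (I4) give
$$\pm\,t_kZ\preceq\gamma4^{-d}e^{2\gamma(d+1)}H_k,\qquad\|\Delta_i\|_{H_k}\le2\theta_k\,(2e^{1.5\gamma})^{d+1},$$
where we used $\theta_i\le2^{d+1}\theta_k$. After multiplication by $t_k$, the whole sum has $*$-norm at most
$$2\gamma\theta_k\sum_{d\ge0}4^{-d}(2e^{3.5\gamma})^{d+1}\le9\gamma\theta_k.$$
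The term $t_kE_n$ contributes at most $\gamma\theta_k$, by the choice of $n$. The barrier error $2u_kv_k-\nabla B(v_k)=(u_ks(v_k)-1)\nabla B(v_k)$ contributes at most $4\gamma\theta_k$. So $\hat g=t_k\widehat G_k+2u_kv_k$ satisfies $\|\hat g-g_k\|_*\le0.14\,\theta_k$.

*(I4).* By (I3), $\|\Delta_k\|_{H_k}\le e^{2\gamma}\cdot1.14\,\theta_k\le2\theta_k$. Hence $\|v_{k+1}\|<1$. Using (4) and $t_{k+1}/t_k\le e^\gamma$, we get $H_{k+1}\approx_{3\gamma}H_k$.

*(I1).* Decompose
$$\nabla F_{t_k}(v_{k+1})=(g_k-\hat g)+(I-H_kY_k)\hat g+\int_0^1\big(\nabla^2F_{t_k}(v_k+z\Delta_k)-H_k\big)\Delta_k\,dz.$$
Its $*$-norm is at most $\big(0.14+(e^{2\gamma}-1)(1.14+2)\big)\theta_k\le0.21\,\theta_k$. Write $t_{k+1}=(1+\xi)t_k$, where $0\le\xi\le\theta_k/4$. Then $g_{k+1}=(1+\xi)\nabla F_{t_k}(v_{k+1})-\xi\nabla B(v_{k+1})$, so
$$\|g_{k+1}\|_{H_{k+1}^{-1}}\le0.21(1+\xi)e^{1.5\gamma}\theta_k+\theta_k/4\le\theta_k/2\le\theta_{k+1}.$$

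*(I2).* By (4), $|1-u_ks(v_{k+1})|\le(1+4\gamma\theta_k)(1+2\theta_k+2\theta_k^2)-1\le2.05\,\theta_k$. Step 2 squares this residual, and $(2.05\,\theta_k)^2\le4\gamma\theta_{k+1}$.

*(I3).* By (3) and the new (I2), $(1-\gamma)H_{k+1}\preceq\widehat H\preceq(1+\gamma)H_{k+1}$. Thus $\widehat H\approx_{1.1\gamma}H_{k+1}$ and $Y_k\approx_{6.1\gamma}\widehat H^{-1}$. Step 4 gives
$$I-\widehat H^{1/2}Y_{k+1}\widehat H^{1/2}=\big(I-\widehat H^{1/2}Y_k\widehat H^{1/2}\big)^2,$$
which has norm at most $(e^{6.1\gamma}-1)^2\le0.004$. Hence $Y_{k+1}\approx_{1.6\gamma}H_{k+1}^{-1}$.

**Conclusion.** If $\|\Delta\|_{H_T}=3\theta_T$, then (I1) and (4) give
$$F_t(v_T+\Delta)-F_t(v_T)\ge-3\theta_T^2+\tfrac92e^{-3\gamma}\theta_T^2>0.$$
By convexity, $\|v^*-v_T\|\le3\theta_T\le\tau$. ∎

## B Proof of Theorem 4.2

We first replace the barrier gradient by a Lipschitz vector field. We then find its zero with exact comparisons, and finally simulate the comparisons by a shallow circuit. If $m=1$, append a zero coordinate, so that $m\ge2$.

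### B.1 A Lipschitz field

Define $\Gamma(v)=t\,s(v)_+\nabla h(v)+2v$ on $\mathbb R^m$, where the first term is zero outside the unit ball. Then $\Gamma(v^*)=0$, and $\Gamma$ is $S$-Lipschitz for $S=2+t(4+\kappa)$. We claim that
$$\langle\Gamma(v),v-v^*\rangle\ge\|v-v^*\|^2\quad\text{for all }v.\tag{5}$$
Write $s=s(v)$, $s^*=s(v^*)>0$ and $d=\|v-v^*\|^2$. Then $2\langle v,v-v^*\rangle=d+s^*-s$ and $2\langle v^*,v-v^*\rangle=s^*-s-d$. If $s\le0$, the first identity proves (5). If $s>0$, then $\Gamma(v)=s\,(\nabla F_t(v)-\nabla F_t(v^*))$. By convexity of $h$, the left side of (5) is at least
$$s\langle\nabla B(v)-\nabla B(v^*),v-v^*\rangle=(1+s/s^*)d+(s^*-s)^2/s^*\ge d.$$

### B.2 An ellipsoid method with binary choices

Set
$$\varrho=\frac\tau{4S^2},\qquad\iota=\frac1{12m^{3/2}},\qquad\eta=\frac{\iota^2\varrho\tau}4\le\frac{\tau^2}{16},\qquad\mu=\frac1{2m},$$
$$z_0=-\frac{\mu(1-\mu)}{2(1+\mu)}e_1,\qquad W=\sqrt{1+\tfrac54\mu^2}\;\mathrm{diag}\big((1+\mu)^{-1/2},1,\dots,1\big).$$
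Suppose $\|z\|\le1$ and $z_1\le\mu$. Then $\|z\|^2+\mu(z_1+1)(z_1-\mu)\le1$, and completing the square gives
$$\|W^{-1}(z-z_0)\|\le1.\tag{6}$$
Moreover $(\det W)^2\le e^{5\mu/8-\mu+\mu^2/2}\le e^{-\mu/4}$. So $\det W\le e^{-1/(16m)}$. We also have $\|W\|\le e^{1/(4m^2)}$.

The state $(q,A)$ represents the ellipsoid $\{q+Az:\|z\|\le1\}$, and starts at $(0,2I)$. A *test* of a number passes if the number exceeds a fresh threshold, uniform in $[-\eta,\eta]$. Run $k_*=1+\lfloor16m^2\log(2/\varrho)\rfloor$ rounds of the following steps.

1. Test $\|\Gamma(q)\|^2-\tau^2/8$. If the test fails, set $A=0$.
2. For $i=2,\dots,m$ and $j=1,\dots,\lceil\log_2(\pi/\iota)\rceil$, test coordinate $i$ of the current vector $p=A^\top\Gamma(q)$. Right-multiply $A$ by the rotation that turns $p$ in the $(1,i)$-plane through $-\pi2^{-j}$ if the test passes, and through $\pi2^{-j}$ otherwise.
3. Replace $(q,A)$ by $(q+Az_0,AW)$.

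**Claim B.1.** For all thresholds, the final center is within $\tau/2$ of $v^*$.

*Proof.* If step 1 fails, then $\|\Gamma(q)\|\le\tau/2$. By (5), $\|q-v^*\|\le\tau/2$, and $q$ never moves again. So suppose that step 1 always passes. We show that the ellipsoid always contains the ball $\mathcal B$ of radius $\varrho$ about $v^*$, as it does initially. This is a contradiction, since in the end $\det A\le2^me^{-k_*/(16m)}<\varrho^m$.

Consider a round that starts with $\mathcal B$ inside the ellipsoid. The singular values of $A$ are at least $\varrho$, and $\|\Gamma(q)\|\ge\tau/4$. Thus $\|p\|\ge\varrho\tau/4$ and $\eta\le\iota^2\|p\|$. Rotations change neither $\|p\|$ nor the ellipsoid.

Fix $i$. If $(p_1,p_i)$ has length below $\iota\|p\|$, then $|p_i|$ stays below $\iota\|p\|$. Otherwise let $\omega\in[-\pi,\pi]$ be its angle. A test returns the sign of $\omega$ unless $|\sin\omega|\le\iota$, in which case $\omega$ is within $2\iota$ of $0$ or $\pm\pi$. It follows by induction that
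$$|\omega|\le\pi2^{-j}+2\iota\quad\text{after rotation }j.$$
Indeed, a rotation in the correct direction gives this bound. So does a rotation in either direction from near $0$, or from near $\pm\pi$, which can occur only for $j=1$.

Later rotations leave $p_i$ unchanged. After step 2 we therefore have $|p_i|\le3\iota\|p\|$ for all $i\ge2$, and these coordinates have total norm at most $\|p\|/(4m)$. In particular $|p_1|\ge\iota\|p\|$, so the angle bound applied to the last plane and $p_1>0$. Hence $\big\|p/\|p\|-e_1\big\|\le\mu$.

Now let $u=q+Az\in\mathcal B$, with $\|z\|\le1$. We have $\|q-v^*\|\ge\tau/(4S)=S\varrho$, so (5) gives
$$\langle p,z\rangle=\langle\Gamma(q),u-q\rangle\le-\|q-v^*\|^2+S\varrho\|q-v^*\|\le0.$$
Thus $z_1\le\mu$. By (6), $u$ lies in the new ellipsoid. ∎

### B.3 Resolving many tests at once

There are $Q=O(m^3\log(2m)\log(S/\tau))$ tests. Encode the state as $\Phi=\begin{pmatrix}A&q\\0&1\end{pmatrix}$, and merge step 3 into the preceding test. Each test then right-multiplies $\Phi$ by one of two public matrices.

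For *every* sequence of outcomes, $\|A\|\le2e^{k_*/(4m^2)}\le3(2/\varrho)^4$ and $\|q\|\le3k_*(2/\varrho)^4$. Let $\mathcal H$ be the convex hull of all these states. Choose $U=\mathrm{poly}(m,\kappa,2+t,1/\tau,1/\delta')$ to exceed:

- each of the five arguments of that polynomial, as well as $Q$ and $1/\eta$;
- the norms of all states in $\mathcal H$;
- the magnitudes and Lipschitz constants of all tested functions on $\mathcal H$.

Put $\varpi=\eta\delta'/Q$. In the exact run, each tested number is independent of its threshold. By a union bound, with probability at least $1-\delta'$ every tested number is at distance at least $\varpi$ from its threshold. Assume that this happens.

*Soft tests.* Extend $\ell_y'$ by constants outside $[-2,2]$. Replace it and $(\cdot)_+$ by Jackson polynomials on intervals of length $U^{O(1)}$. With degree $U^{O(1)}$, this approximates every tested function within $\varpi/4$ on $\mathcal H$.

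Let $\xi=\varpi/(4QU^2)$. Consider the function equal to $\xi/2$ below $-\varpi/4$, equal to $1-\xi/2$ above $\varpi/4$, and linear in between. Approximate it within $\xi/2$ on $[-U-2,U+2]$, and apply this polynomial to the approximate tested number minus its threshold. The result has depth $O(\log U)$ and size $NU^{O(1)}$. It lies in $[0,1]$ on $\mathcal H$. It is within $\xi$ of the exact outcome whenever the exact margin is at least $\varpi/2$.

*Blocks.* Group the tests into blocks of $\lceil\log_2U\rceil$. Let $\widetilde\Phi$ be the computed state at the start of a block. For each of the $O(U)$ prefixes of outcomes in the block, multiply $\widetilde\Phi$ by the corresponding public matrix and evaluate the next soft test there. All prefixes are handled in parallel.

Give each complete outcome sequence the product of its branch weights, which are the soft test for a pass and one minus it for a failure. These products are nonnegative and sum to $1$. Replace $\widetilde\Phi$ by the weighted average of the resulting states.

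We claim that after $k$ tests the exact outcome sequence has weight at least $1-k\xi$. Assume this at the start of a block. Along the exact prefixes in that block, each state is a convex combination of possible states, with weight at least $1-Q\xi$ on the exact one. It lies in $\mathcal H$, within $2UQ\xi$ of the exact state. The tested number therefore moves by at most $2U^2Q\xi=\varpi/2$. So each exact branch receives weight at least $1-\xi$, which proves the claim.

The final center is within $2UQ\xi\le\tau/2$ of the exact center, hence within $\tau$ of $v^*$. Each block has depth $O(\log U)$, so the total depth is $O(Q+\log U)$. The size is $NU^{O(1)}$. ∎

## C Proof of Theorem 5.1

We bound the risk one phase at a time. For privacy, we analyze an idealized mechanism and transfer its guarantee by Fact 2.4.

If $\lambda>1$, then $\mathrm{Exc}(0)\le L\rho\le128\alpha$. So assume $\lambda\le1$. Since $\epsilon\le N$, we have $\lambda\ge N^{-2}$. Therefore
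$$t_i\le N^2,\qquad\tau\le\min\{1/8,\ \lambda,\ 1/N,\ t_i/N\},\qquad\sigma\Lambda=\lambda/16.$$

### C.1 Risk and depth

Until a solver fails, the displacement in phase $i$ has norm at most $\frac54r_i$. Since $\sum_i\frac54r_i<2$, each subproblem is valid. With probability at least $1-\delta^2/16$ no solver fails, and then $\|w\|\le2R$. In case (b) no solver ever fails.

In any subproblem, $\nabla h(v^*)=-2v^*/(ts(v^*))$. For $\|u\|\le1$, convexity gives
$$h(v^*)-h(u)\le\frac{2\langle v^*,u-v^*\rangle}{t\,s(v^*)}\le\frac{\|u\|^2-\|v^*\|^2}{t\,s(v^*)}\le\frac1t.$$
Let $p_i=o_i+r_i\hat v_i$, and let $p_{-1}$ minimize $\bar f$ on the unit ball. The noise bounds give $\|p_{i-1}-o_i\|\le r_i$. Writing $b_i$ for the linear term in phase $i$, we obtain
$$\bar f(p_i)\le\bar f(p_{i-1})+r_i\big(1/t_i+\tau+2\|b_i\|\big).$$
Sum over $i$, using $r_i/t_i=2^{-i}\lambda$, and include the final noise. The normalized excess is at most $2\lambda+2\tau+3\sigma\Lambda\le5\lambda$. Hence $\mathrm{Exc}(w)\le640\alpha$.

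There are $J+1=O(\log\kappa)$ solver calls, with $t_i\le N^2$ and $1/\tau\le8\kappa N^2$. Theorem 4.2 gives the size and depth in (a). In case (b), $\kappa\le4K$ and $\sum_{i\le J}(3+r_iM\rho)=O(K)$, so Theorem 4.1 gives them.

### C.2 Privacy

The ideal mechanism differs from Algorithm 2 in three ways:

- It never replaces noise by $0$.
- It replaces a solver output by the exact minimizer $v_i^*$ whenever the two are more than $\tau$ apart.
- It projects $\hat v_i+g_i/(8\cdot2^i\Lambda)$ onto the ball of radius $5/4$ before updating $o_i$.

The two mechanisms agree unless some noise is replaced or a solver fails. This has probability at most
$$\sum_{i\ge0}e^{-2c^24^i}+2e^{-2c^2}+\frac{\delta^2}{16}\le\frac{\delta^2}8.$$
By Fact 2.4, it suffices to show that the ideal mechanism is $(\epsilon,\delta/2)$-DP. Fix the solver randomness, which is independent of the data, and release three things in turn.

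**The centers.** Fix $i<J$ and $o_i$. The objective $F_{t_i}$ is $2$-strongly convex, and one record changes its gradient by at most $2t_i/N$. Thus $v_i^*$ has sensitivity $t_i/N$, and $\hat v_i$ has sensitivity $3t_i/N$. The ratio to the noise scale is $\mu_i=24\Lambda2^{-i}/(\lambda N)$, and $(\sum\mu_i^2)^{1/2}\le\epsilon/(4c)$. By Fact 2.3, the centers are $(\epsilon/3,\delta/16)$-DP.

**The exact final minimizer.** Fix $o_J$. The linear term $b$ produces the minimizer $v$ exactly when
$$b=b_D(v):=-\nabla\bar f(o_J+r_Jv)-\nabla B(v)/t_J.$$
Every $b$ has a unique minimizer, and $-b_D$ is strongly monotone and locally Lipschitz. So $b_D$ is a locally bi-Lipschitz bijection from the open ball onto $\mathbb R^m$. The density of $v_J^*$ is, almost everywhere,
$$(2\pi\sigma^2)^{-m/2}\,e^{-\|b_D(v)\|^2/(2\sigma^2)}\,\det(-\partial b_D(v)).$$

Let $D$ and $D'$ differ in records with features $a$ and $a'$. Each of $-\partial b_D$ and $-\partial b_{D'}$ is a common matrix $\succeq(2/t_J)I$ plus a positive semidefinite matrix of rank at most one and norm at most $r_J\kappa/N\le1/N$. The ratio of determinants is thus at most $1+t_J/(2N)\le e^{\epsilon/64}$.

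The difference $b_{D'}(v)-b_D(v)$ is a combination of $a$ and $a'$ with coefficients of size at most $1/N$. With $b=b_D(v)$, the log-ratio of the Gaussian factors is therefore at most
$$\frac{|\langle b,a\rangle|+|\langle b,a'\rangle|}{N\sigma^2}+\frac2{N^2\sigma^2}.$$
Under $D$ we have $b\sim\mathcal N(0,\sigma^2I)$. Both inner products are at most $c\sigma$ in absolute value, except with probability $4e^{-c^2/2}=\delta/4$. Outside that event the privacy loss is at most $\epsilon/4+\epsilon/64+\epsilon/64\le\epsilon/3$. This release is $(\epsilon/3,\delta/4)$-DP.

**The output.** Given $o_J$ and $v_J^*$, the database determines $b=b_D(v_J^*)$ and hence $\hat v_J$. This vector is always within $\tau$ of $v_J^*$, so its sensitivity is at most $2/N$. Since $2/(N\sigma)=\epsilon/(4c)$, releasing $\hat v_J+\sigma g_{J+1}$ is $(\epsilon/3,\delta/16)$-DP.

Adaptive composition gives $(\epsilon,3\delta/8)$-DP. ∎

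## D Proof of Theorem 5.4

We restrict the circuit to a line of databases. Its mean prediction along this line is a bounded polynomial that must rise steeply near zero.

Choose $\nu\in[\sqrt{\alpha'},2\sqrt{\alpha'}]$ so that $(\frac12+\nu)N$ is an integer. This is possible because $\sqrt{\alpha'}\ge1/N$. Note that $\nu\le1/10$. Fix $x_0$ of norm $X$. For $t\in[-1,1]$, let every record have feature vector $tx_0$, and let a fraction $\frac12+\nu$ of the labels be $1$. Then
$$f(w)=\log2+\Psi(t\langle w,x_0\rangle),\qquad\Psi(z)=\log\cosh(z/2)-\nu z.$$

Suppose the circuit has depth $d$. For fixed randomness, $t\langle w,x_0\rangle$ is a polynomial in $t$ of degree at most $2^d+1$. It is integrable for each $t$, because $\Psi$ grows linearly and the expected risk is finite. By interpolation, its mean $p(t)$ is a polynomial with the same degree bound, and $p(0)=0$. Jensen's inequality gives
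$$\Psi(p(t))\le\nu^2+\min_{|z|\le\rho|t|}\Psi(z).\tag{7}$$

For $|z|\le1$ we have $z^2/9\le\log\cosh(z/2)\le z^2/8$. Hence $\Psi(\pm10\nu)>\nu^2$. Since $\Psi$ is convex and $\Psi(0)=0$, (7) implies $|p|\le10\nu$ on $[-1,1]$.

At $t_0=4\nu/\rho\le0.4$, the minimum in (7) is at most $\Psi(4\nu)\le-2\nu^2$. So $-\nu p(t_0)\le\Psi(p(t_0))\le-\nu^2$, that is, $p(t_0)\ge\nu$.

Bernstein's inequality bounds $|p'|$ on $[0,t_0]$ by $11\nu(2^d+1)$. Thus
$$2^{d+1}\ge2^d+1\ge\frac\rho{44\nu}\ge\frac\rho{88\sqrt{\alpha'}},$$
which gives the theorem. ∎

## E Proof of Theorem 6.1

We construct the polynomials, bound the weights, and then prove privacy and descent. The delay error is absorbed by the decrease of the objective.

**Polynomials.** Choose an interval that contains, with margin $1$, every argument of the activations, of $\phi_y$ and of $(\cdot)_+^4$ when $\|w\|\le2R$ and $\|x\|\le X$. These functions are $C^3$. Apply Jackson's theorem to their second derivatives and integrate twice. This gives polynomials of degree $O(j)$ whose values and first two derivatives have error $O(1/j)$.

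Substitute them into $f_{x,y}+P$. The original functions and their first two derivatives are Lipschitz on the interval. By the chain rule and induction over the layers, for large $j$ all arguments stay in the interval, and their values, gradients and Hessians in $w$ have uniform error $O(1/j)$.

Take $j=j_04^d$ for a large constant $j_0$, and let $G_d^{x,y}$ be the gradient of the substituted function. On the ball of radius $2R$, the error $E_d^{x,y}=G_d^{x,y}-\nabla(f_{x,y}+P)$ satisfies
$$\|E_d^{x,y}\|\le\tfrac13L_04^{-d},\qquad\|\partial E_d^{x,y}\|\le\tfrac12\beta_04^{-d}.\tag{8}$$
Let $G_d$ be the average over the records. Backpropagation computes it with depth $O(d+1)$ and size $O(N4^d)$. Lemma 3.1 gives the claimed depth.

**Bounding the weights.** Suppose $w_0,\dots,w_k$ lie in the ball. By (2) and (8), each record's version of (1) is within $L_0$ of $\nabla(f_{x,y}+P)(w_k)$. It is therefore within $2L_0$ of $\nabla P(w_k)$. Hence
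$$w_{k+1}=(1-\eta A\upsilon/R)\,w_k-\eta\xi,\qquad\|\xi\|\le A,\qquad\upsilon=(\|w_k\|^2/R^2-1)_+^3\le27.$$
The coefficient of $w_k$ lies in $[0,1]$.

*Case 1:* $\|w_k\|\le3R/2$. Then $\|w_{k+1}\|\le3R/2+\eta A\le2R$.

*Case 2:* $\|w_k\|>3R/2$. Then $\upsilon\ge1$, so $\|w_{k+1}\|\le\|w_k\|-\eta A+\eta A\le2R$.

**Privacy.** Consider the ideal mechanism that keeps all the noise and projects each iterate onto the ball. Given the earlier iterates, $\widehat G_k$ has sensitivity at most $4L_0/N$. Since $4L_0\sqrt T/(N\sigma)=\epsilon/(4c)$, Fact 2.3 applies. The ideal mechanism agrees with Algorithm 3 unless some noise is replaced, which has probability at most $e^{-2c^2}\le\delta^2/8$. Fact 2.4 completes the argument.

**Descent.** Let $\Delta_k=w_{k+1}-w_k$, with $\Delta_k=0$ for $k<0$. We have $L_04^{-n}\le L_0/N^2\le\sigma$, so (2) and (8) give
$$\|\widehat G_k-\nabla F(w_k)\|\le\sigma+e_k,\qquad e_k=\frac{\beta_0}2\sum_{d<n}4^{-d}\|\Delta_{k-d-1}\|.$$
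By Cauchy–Schwarz, $\sum_{k<T}e_k^2\le\frac49\beta_0^2\sum_{k<T}\|\Delta_k\|^2$. Expanding a square gives
$$\langle\nabla F(w_k),\Delta_k\rangle=-\frac\eta2\|\nabla F(w_k)\|^2-\frac{\|\Delta_k\|^2}{2\eta}+\frac\eta2\big\|\widehat G_k+\chi_k-\nabla F(w_k)\big\|^2.$$
Smoothness and $\eta\le1/(2\beta_0)$ then yield
$$F(w_{k+1})\le F(w_k)-\frac\eta2\|\nabla F(w_k)\|^2-\frac{\|\Delta_k\|^2}{4\eta}+\frac{3\eta}2\big(\sigma^2+e_k^2+\|\chi_k\|^2\big).$$
Sum over $k<T$. The terms in $e_k^2$ are absorbed by those in $\|\Delta_k\|^2$, because $\frac23\eta\beta_0^2\le1/(4\eta)$. Finally, $F(w_0)-F(w_T)\le2L_0R$ and $\mathbb E\|\chi_k\|^2\le m\sigma^2$. Dividing by $\eta T/2$ gives the bound. ∎
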